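# The Price of Directionality in the Line-Based Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line-based Dial-a-Ride Problem (liDARP) forbids vehicles to turn while passengers are on board. We ask by what factor this rule can reduce the maximum number of served requests, and how much is recovered if each passenger accepts up to $r$ turns. For symmetric distances that satisfy the triangle inequality, we determine the worst-case factor up to constants, for every vehicle capacity $c$ and every $r$. On lines without shortcuts it is $\Theta(1+\log c/\log(r+2))$. On lines with shortcuts it is exactly $c$ for $r\le 1$ and $\Theta(1+(c/r)^{3/4})$ for $r\ge 2$, even if shortcuts save only an arbitrarily small fraction of the distance. The upper bounds hold for any number of vehicles and for arbitrary time windows, service promise, service time, and turn time.

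## 1 Introduction

In the *line-based Dial-a-Ride Problem* (liDARP), shared vehicles serve passenger requests along a fixed sequence of stops. It differs from the regular Dial-a-Ride Problem (DARP) by the *directionality* property: only an empty vehicle may turn. Passengers are thus never driven away from their destination, but the operator may have to reject requests that could otherwise be served.

In this paper, we determine how large this loss can be. Lauerbach, Reiter, and Schmidt [9] count the turns that each *vehicle* makes. We count the turns that each *passenger* experiences. Limiting this number to $r$ gives a family of problems that begins with the liDARP for $r=0$ and ends with the regular DARP for $r=\infty$. We compare the optimum of each member of this family with that of the regular DARP.

Section 2 defines the model, Section 3 discusses earlier work, and Section 4 states our results. We prove the upper bounds in Section 5 and the lower bounds in Section 6, and list open problems in Section 7. The proofs of the two lemmas marked with ⋆ are in the appendix.

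## 2 Problem Definition

We use the model of [9], with the directionality property made optional. A *line* is a sequence of *stops*, served by $k$ vehicles of *capacity* $c$. The *distances* $t_{i,j}$ between distinct stops are positive integers. Throughout, we assume that they are symmetric and satisfy the triangle inequality.

The *line distance* of two stops is the sum of the distances of neighboring stops from one to the other. The line has *no shortcuts* if the line distance of $i$ and $j$ always equals $t_{i,j}$. We then view the stops as points of $\mathbb R$, between which vehicles move at unit speed. The line has *$\varepsilon$-shortcuts* if the line distance is always at most $(1+\varepsilon)t_{i,j}$.

A *request* $p=([o_p,d_p],[e_p,l_p])$ belongs to one passenger. It consists of an origin $o_p$, a destination $d_p\ne o_p$, and a time window $[e_p,l_p]$. It is *ascending* if $o_p$ precedes $d_p$ on the line, and *descending* otherwise.

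A vehicle always has a direction, ascending or descending. Its first stop and direction are arbitrary. A *tour* is a timed sequence of the following actions, between which the vehicle may wait:

- a *drive* from the current stop $i$ to a stop $j$ that lies ahead, which takes time $t_{i,j}$;
- a *turn*, which reverses the direction and takes the *turn time* $t_{\mathrm{turn}}\in\mathbb N_0$;
- the *pick-up* of a request at its origin, or its later *drop-off* at its destination, each of which takes the *service time* $t_{\mathrm s}\in\mathbb N_0$.

Pick-ups and drop-offs are called *waypoints*. The *ride* of a served request is the time interval from the end of its pick-up to the start of its drop-off. A tour is *feasible* if it never carries more than $c$ passengers and, for each served request $p$, the pick-up starts no earlier than $e_p$, the drop-off starts no later than $l_p$, and the ride has length at most $\alpha\, t_{o_p,d_p}$. Here $\alpha\in[1,\infty]$ is the *service promise*.

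A passenger *experiences* the turns between their pick-up and their drop-off. An *$r$-tour* is a feasible tour in which each passenger experiences at most $r$ turns. Let $\mathrm{OPT}_r$ be the largest number of requests that $k$ such tours can serve, with no request served twice. Then $\mathrm{OPT}_0$ is the optimum of the liDARP, and $\mathrm{OPT}_\infty$ is that of the regular DARP with the same durations.

**Definition 1.** The *price of directionality* $\rho(c,r)$ is the supremum of $\mathrm{OPT}_\infty/\mathrm{OPT}_r$ over all instances with capacity $c$ and $\mathrm{OPT}_\infty>0$. We write $\rho_{\mathrm{line}}(c,r)$ for the supremum over such instances without shortcuts.

*Conventions.* Time starts at $0$, and $[n]=\{1,\dots,n\}$. Monotonicity of a sequence of stops refers to the order of the line and allows repetitions. The *changes of direction* of such a sequence are its interior local extrema, after consecutive repetitions have been merged. A concatenation of $j$ monotone sequences changes direction at most $2(j-1)$ times.

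## 3 Related Work

Reiter, Schmidt, and Stiglmayr [10] introduced the liDARP and compared it experimentally with the regular DARP. Both models accepted all requests in their benchmark instances, although on average 7.7% of the passengers in the DARP solutions were at some point driven in the wrong direction. Barth et al. [2] extended the model to transfers between lines. Lauerbach et al. [9] showed that all requests can be served if there are no time windows, so that directionality then costs nothing, and that the liDARP with time windows is strongly NP-hard. We know of no earlier worst-case comparison of the two models.

Other restrictions on Dial-a-Ride tours have been analyzed for the objective of tour length, without time windows. Charikar and Raghavachari [4] studied the cost of forbidding preemption. Gupta et al. [7] showed that serving $n$ requests in batches, each with all pick-ups before all drop-offs, lengthens an optimal tour by a factor of $O(\log n)$. The levels in Section 5 adapt their grouping of the requests by the number of waypoints passed on board. Their construction retraces parts of the tour and runs the tours of the groups one after another, which time windows do not permit. Splitting intervals into few families of disjoint cliques is also known as subcoloring [1,3], and the nesting in our lower bounds without shortcuts follows the standard examples from that area.

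For lines with shortcuts, we use the theorem of Erdős and Szekeres [6]: every sequence of $m$ real numbers has a monotone subsequence of length at least $\sqrt m$. It is the only external result that our proofs need, and it is also applied to origins and destinations in [7]. Its repeated application to several sequences goes back to de Bruijn, see [8], and Theorem 9 builds on the classical lexicographic examples that show this to be tight. Subsequences of a single sequence with few changes of direction were studied by Chung [5].

## 4 Our Contribution

We determine the price of directionality up to absolute constant factors for all $c$ and $r$, see Table 1.

**Table 1.** Overview of the results, for $c\ge 2$.

| Shortcuts | Turns per passenger | Service time | Price of directionality | Ref. |
|:-:|:-:|:-:|:-:|:-:|
| – | $r\ge 0$ | any | $\Theta\big(1+\log c/\log(r+2)\big)$ | Thms. 2, 3, 5 |
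| – | $r=0$ | $0$ | between $1+\lfloor\log_2c\rfloor$ and $2\lceil\log_2c\rceil$ | Thms. 2, 6 |
| ✓ | $r\le 1$ | any | exactly $c$ | Thms. 1, 8 |
| ✓ | $r\ge 2$ | any | $\Theta\big(1+(c/r)^{3/4}\big)$ | Thms. 4, 9 |

The upper bounds do not depend on the number of stops, requests, or vehicles. We obtain them by converting a given tour so that no retained passenger is picked up earlier or dropped off later. For this reason, they hold for all time windows and every service promise.

The lower bounds hold for every number of vehicles and use neither service time nor turn time. Without shortcuts they hold for every $\alpha>1$. With shortcuts they hold for every $\alpha\ge1$ and already for $\varepsilon$-shortcuts, for any $\varepsilon>0$. For fixed $r$, arbitrarily small shortcuts thus turn a logarithmic price into a polynomial one. In their presence, allowing one turn per passenger does not improve the worst case, whereas a second turn lowers the exponent from $1$ to $3/4$.

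The logarithmic bound relies on the freedom to reject requests. To serve *all* requests of one unrestricted vehicle, $c$ vehicles can be necessary for every finite $r$, even without shortcuts (Theorem 7).

## 5 Upper Bounds

For a feasible tour $T$, let $F_r(T)$ be the largest number of its requests that a single $r$-tour can serve. The tours of a solution serve disjoint sets of requests. To prove $\mathrm{OPT}_\infty\le\beta\cdot\mathrm{OPT}_r$, it therefore suffices to show $n\le\beta F_r(T)$ for every feasible tour $T$ that serves $n$ requests.

A tour $T'$ is *nested* in $T$ if each of its requests is served by $T$ and has a ride in $T'$ that is contained in its ride in $T$. One example is the *restriction* of $T$ to some of its requests, which replaces all other waypoints by waiting. We allow real start times. If integer times are required, as in [9], all start times of $T'$ can be rounded down, which keeps it nested in the integer tour $T$.

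We begin by showing that, for nested tours, only the sequence of stops matters.

**Lemma 1 (⋆).** *Let $T'$ be nested in a feasible tour. Suppose that, for each request of $T'$, the stops of the waypoints of $T'$ from its pick-up to its drop-off change direction at most $r$ times. Then some $r$-tour serves all requests of $T'$.*

Next, we sort the requests of $T$ into levels. Between the $2n$ waypoints of $T$ there are $2n-1$ *gaps*. A request *spans* the gaps between its pick-up and its drop-off, so each gap is spanned by at most $c$ requests. Gaps $z_1,\dots,z_N$, listed in the order of the tour, are *checkpoints* if every request spans at least one of them. Given checkpoints and an integer *base* $b\ge2$, the *level* of a request is the largest $j$ such that it spans some $z_i$ with $b^j\mid i$.

A tour is *batched* if its waypoints split into consecutive *batches*, each consisting of the pick-ups of some requests followed by the drop-offs of the same requests.

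**Lemma 2.** *For any $N$ checkpoints and any base $b$, the following hold.*

1. *At most $cN/b^J$ requests have level $J$ or higher.*
2. *A request of level $j$ spans at least one and at most $b-1$ checkpoints $z_i$ with $b^j\mid i$.*
3. *If $b=2$, the restriction of $T$ to the requests of level $j$ is batched. A batch consists of the requests that span the same $z_i$ with $2^j\mid i$.*

*Proof.* There are at most $N/b^J$ multiples of $b^J$ in $[N]$, which gives the first claim. Among $b$ consecutive multiples of $b^j$, one is a multiple of $b^{j+1}$, which gives the second.

For $b=2$, a request of level $j$ thus spans exactly one $z_i$ with $2^j\mid i$, and $i/2^j$ is odd. The requests that share this checkpoint are picked up before it and dropped off after it. Between two such checkpoints lies one whose index is a multiple of $2^{j+1}$, and no request of level $j$ spans it. ∎

**Lemma 3.** *Every feasible tour $T$ has a set of at most $F_0(T)$ checkpoints.*

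*Proof.* Among the requests that span no checkpoint yet, select the one that is dropped off first, make the last gap that it spans a checkpoint, and repeat. The selected requests span disjoint sets of gaps. The restriction of $T$ to them serves them one after another, so Lemma 1 applies with $r=0$. ∎

These tools give a first bound, which holds for all lines.

**Theorem 1.** *We have $\rho(c,r)\le c$ for all $r\ge0$. Moreover, the requests of any feasible tour can all be served by $c$ tours that are $0$-tours.*

*Proof.* Give each passenger a free seat when they are picked up. The restriction of the tour to the passengers of one seat serves them one after another. By Lemma 1, each of the $c$ seats yields a $0$-tour, and one of these serves at least $n/c$ requests. ∎

We now consider lines without shortcuts. Here, a constant fraction of each batch can be served in a single sweep along the line.

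**Lemma 4.** *Let $T$ be a feasible batched tour that serves $n$ requests on a line without shortcuts. Then $F_0(T)\ge n/18$. If $t_{\mathrm s}=0$, then $F_0(T)\ge n/2$.*

*Proof.* We modify each batch within its own time span. At least half of its requests have the same direction. By symmetry, let these be $m$ ascending requests. We keep the following subset $K$ of them.

- If $t_{\mathrm s}=0$, we keep all of them.
- If $t_{\mathrm s}>0$ and $m\ge5$, we keep the $\lfloor m/5\rfloor\ge m/9$ that are picked up first.
- Otherwise, we keep a single one, and the batch needs no further change.

In the first two cases, let $S=2|K|t_{\mathrm s}$ be the total service time of $K$. Between the last pick-up and the first drop-off of $K$, the tour $T$ spends at least $2S$ time neither driving nor turning. This is trivial for $t_{\mathrm s}=0$, and otherwise at least $4|K|$ other pick-ups take place in this period.

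Let $o^*$ be the leftmost origin and $d^*$ the rightmost destination in $K$. In the period just considered, the vehicle moves from a point of $[o^*,d^*)$ to a point of $(o^*,d^*]$. We fix a moment of the period at which it is at a point $x$ with $o^*<x<d^*$.

For $p\in K$, let $[s_p,f_p]$ be the ride of $p$. Let $A_p$ and $B_p$ be the time spent driving and turning during this ride before and after the fixed moment, respectively. The value $s_p+A_p$ is largest for the last pick-up of $K$, and $f_p-B_p$ is smallest for the first drop-off of $K$. The latter exceeds the former by at least $2S$. Hence there is a time $\theta$ with

$$s_p+A_p\le\theta-S\qquad\text{and}\qquad\theta+S\le f_p-B_p\qquad\text{for all }p\in K.\tag{1}$$

The new *sweep* drives from $o^*$ to $d^*$ without waiting, serves $K$ on the way, and is timed to reach $x$ at time $\theta$. It is at a point $y$ only at times that differ from $\theta$ by at most $S+|x-y|$. As $A_p\ge|x-o_p|$ and $B_p\ge|x-d_p|$, it follows from (1) that the new ride of each $p\in K$ lies in $[s_p,f_p]$.

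It remains to connect the sweep to the rest of the tour. Let $p,q\in K$ satisfy $o_p=o^*$ and $d_q=d^*$. We follow $T$, omitting the old waypoints of the batch, up to the end of the pick-up of $p$. If the vehicle is descending there, then $T$ turns before it reaches $x>o^*$, so $A_p\ge x-o^*+t_{\mathrm{turn}}$. By (1), there is then time to turn before the sweep starts. Likewise, if $T$ is descending at the drop-off of $q$, then $B_q\ge d^*-x+t_{\mathrm{turn}}$, and there is time to turn after the sweep. We can thus rejoin $T$ at $d^*$ at time $f_q$.

The resulting tour is nested in $T$, and the stops of each batch are monotone. Lemma 1 completes the proof. ∎

**Theorem 2.** *For $c\ge2$ and $r\ge 0$, we have $\rho_{\mathrm{line}}(c,r)\le18\lceil\log_2c\rceil$. Instances without shortcuts and without service time satisfy $\mathrm{OPT}_\infty\le2\lceil\log_2c\rceil\cdot\mathrm{OPT}_0$.*

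*Proof.* It suffices to consider $r=0$. Let $\lambda=2$ if $t_{\mathrm s}=0$ and $\lambda=18$ otherwise. We use the checkpoints of Lemma 3, the base $2$, and $J=\lceil\log_2c\rceil-1$.

By Lemmas 2 and 4, each of the levels $0,\dots,J-1$ contains at most $\lambda F_0(T)$ requests. All higher levels together contain at most $cF_0(T)/2^J\le2F_0(T)$ requests. Thus $n\le\lambda(J+1)F_0(T)$. ∎

If passengers accept some turns, we can use a larger base and hence fewer levels. A level then need not be batched, and the following lemma replaces Lemma 4.

**Lemma 5 (⋆).** *Let $T$ be a feasible tour that serves $n$ requests on a line without shortcuts. Suppose that its waypoints are split into consecutive, possibly empty, phases such that every request crosses at least one and at most $b-1$ phase boundaries. Then $F_{2(b-1)}(T)\ge n/64$.*

**Theorem 3.** *For $r\ge2$ and $b=\lfloor r/2\rfloor+1$, we have $\rho_{\mathrm{line}}(c,r)\le64\lceil\log_bc\rceil+1$.*

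*Proof.* We use the checkpoints of Lemma 3, the base $b$, and $J=\lceil\log_bc\rceil$. For $j<J$, restrict $T$ to level $j$ and split it into phases at the checkpoints $z_i$ with $b^j\mid i$. As $2(b-1)\le r$, Lemmas 2 and 5 show that the level contains at most $64F_r(T)$ requests. The remaining levels together contain at most $cF_0(T)/b^J\le F_r(T)$ requests. ∎

With shortcuts, sorting the waypoints along the line can make a tour slower. We therefore keep their order and only select among the requests.

**Theorem 4.** *For $r\ge2$, we have $\rho(c,r)\le2+80\,(c/r)^{3/4}$.*

*Proof.* Let $g=\lfloor(r+2)/4\rfloor$, so $g\ge\max\{1,r/5\}$. A concatenation of at most $2g$ monotone sequences changes direction at most $4g-2\le r$ times.

We use all $2n-1$ gaps as checkpoints and the base $2$, and choose $J$ with $4c\le2^J<8c$. By Lemma 2, at least $n/2$ requests have a level below $J$. A request of level $j$ is picked up within the $2^j$ waypoints before the checkpoint of its batch, and dropped off within the $2^j$ waypoints after it. In particular, a batch of level $j$ has at most $2^j$ requests.

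*Low levels.* If $2^j<g$, there are fewer than $2g$ waypoints from the pick-up to the drop-off of a request of level $j$. By Lemma 1, all these levels together contain at most $F_r(T)$ requests.

*High levels.* Let $2^j\ge g$, and consider a batch of level $j$ with $m$ requests. If $m<g$, we keep all of them. Otherwise, we split the pick-ups into $g$ consecutive groups of size at least $\lfloor m/g\rfloor$. In each group, we keep a longest subsequence with monotone origins. By the Erdős–Szekeres theorem, this leaves

$$m_1\ \ge\ g\sqrt{\lfloor m/g\rfloor}\ \ge\ \max\big\{g,\sqrt{gm/2}\big\}$$

requests. We split their drop-offs into $g$ groups in the same way and keep a longest subsequence with monotone destinations in each. This leaves at least $\sqrt{gm_1/2}\ge(g/2m)^{3/4}\,m$ requests.

In both cases, we keep a fraction of at least $(g/2^{j+1})^{3/4}$ of the batch, and the remaining stops form at most $2g$ monotone sequences. By Lemma 1, level $j$ contains at most $(2^{j+1}/g)^{3/4}F_r(T)$ requests.

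Summing over the levels and using $2^J/g\le40c/r$, we obtain

$$\frac n2\ \le\ \Big(1+\frac{(40c/r)^{3/4}}{1-2^{-3/4}}\Big)F_r(T)\ \le\ \big(1+40\,(c/r)^{3/4}\big)F_r(T).\qquad∎$$

## 6 Lower Bounds

All instances in this section have $t_{\mathrm s}=t_{\mathrm{turn}}=0$, and we describe them for one vehicle. The bounds on $\mathrm{OPT}_\infty/\mathrm{OPT}_r$ extend to $k$ vehicles by using separate service areas, as in [9]. That is, we join $k$ copies of the line end to end by links that are longer than every $l_p$, and measure distances between copies through these links. Each vehicle can then serve requests of only one copy. The absence of shortcuts, or the property of having $\varepsilon$-shortcuts, is preserved.

We begin with lines without shortcuts and fix any $\alpha>1$. A *block* of *duration* $S$ is a set of requests between integer points, all with time windows inside $(0,S)$, together with a *reference tour* that serves all of them. This tour starts at the stop $0$ at time $0$ and ends there at time $S$. The empty block has duration $0$. We build blocks by two operations.

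- To *concatenate* blocks, we shift them in time so that their reference tours run one after another. Time windows from different blocks are then disjoint.
- To *wrap* a block of duration $S$ in $w$ ascending requests, we choose an integer $M>S$ with $2M+S\le2\alpha M$. We delay the block by $2M$ and add $w$ *outer requests* $([-M,M],[M,3M+S])$. The new reference tour drives to $-M$, picks them up, returns to $0$, runs the old reference tour, drops them off at $M$, and returns to $0$. Its duration is $4M+S$. Wrapping in descending requests is symmetric.

Reference tours respect the time windows and the service promise. They respect the capacity if no moment lies in more than $c$ time windows. We use two observations about arbitrary feasible tours.

*Observation 1:* A served outer request needs time $2M$ for its ride. It is thus picked up by time $M+S<2M$ and dropped off no earlier than $3M>2M+S$. Hence it is on board throughout all time windows of the wrapped block.

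*Observation 2:* To serve an ascending request, the vehicle must cross the point $1/2$ in ascending direction within the time window of the request. Between two such crossings it turns at least twice. An $r$-tour therefore makes at most $\lfloor r/2\rfloor+1$ such crossings during any one ride.

**Theorem 5.** *Let $r\ge0$ and $D=2\lfloor r/2\rfloor+2$. Then $\rho_{\mathrm{line}}(c,r)\ge1+\frac12\lfloor\log_Dc\rfloor$, even for any fixed $k\ge1$ and $\alpha>1$.*

*Proof.* Let $B_0$ be the empty block wrapped in one ascending request. For $j\ge1$, we obtain $B_j$ by concatenating $D$ copies of $B_{j-1}$ and wrapping the result in $D^j/2$ ascending requests. By induction, $B_j$ has $D^j(1+j/2)$ requests, and every moment lies in at most $D^j$ of their time windows.

We claim that an $r$-tour serves at most $D^j$ requests of any copy of $B_j$. This is clear for $j=0$. For $j\ge1$, if the tour serves no outer request, the claim follows by induction. Otherwise, by Observations 1 and 2, at most $D/2$ crossings are available for the requests of the wrapped block. Each crossing lies in at most $D^{j-1}$ of their time windows. The tour thus serves at most $D^j/2+(D/2)D^{j-1}=D^j$ requests.

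For $j=\lfloor\log_Dc\rfloor$, the reference tour is feasible, so $\mathrm{OPT}_\infty/\mathrm{OPT}_r\ge1+j/2$. ∎

For the liDARP itself, using both directions doubles the leading constant.

**Theorem 6.** *We have $\rho_{\mathrm{line}}(c,0)\ge1+\lfloor\log_2c\rfloor$, even without service time and for any fixed $k\ge1$ and $\alpha>1$.*

*Proof.* We may assume $c\ge2$. Let $C_0$ be the empty block, wrapped first in one descending and then in one ascending request. For $j\ge1$, we obtain $C_j$ by concatenating two copies of $C_{j-1}$ and wrapping the result first in $2^{j-1}$ descending and then in $2^{j-1}$ ascending requests. Then $C_j$ has $2^j(j+2)$ requests, and every moment lies in at most $2^j$ time windows of each direction.

We claim that a $0$-tour serves at most $2^j$ requests of $C_j$. Suppose first that it serves an ascending request of the last wrapping. By Observation 1, it does not turn during the time windows of the wrapped block. It thus serves no descending request of that block, and only one crossing is available for the ascending ones. This gives at most one request for $j=0$ and at most $2^{j-1}+2^{j-1}$ otherwise.

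If the tour serves no request of the last wrapping, but one of the preceding wrapping, the symmetric argument applies. If it serves none of either, the claim is trivial for $j=0$ and follows by induction otherwise.

For $j=\lfloor\log_2c\rfloor-1$, the reference tour is feasible and the ratio is at least $j+2$. ∎

The same blocks show that the second statement of Theorem 1 cannot be improved.

**Theorem 7.** *For all $c\ge1$, finite $r\ge0$, and $\alpha>1$, there is an instance with capacity $c$ and without shortcuts in which one feasible tour serves all requests, but fewer than $c$ many $r$-tours cannot.*

*Proof.* Let $E_1=B_0$. We obtain $E_j$ by concatenating $\lfloor r/2\rfloor+2$ copies of $E_{j-1}$ and wrapping the result in one ascending request. Every moment lies in at most $j$ time windows of $E_j$, so the reference tour of $E_c$ is feasible.

By Observations 1 and 2, an $r$-tour that serves the outer request of $E_j$ misses one copy of $E_{j-1}$ entirely. By induction, $E_j$ requires at least $j$ many $r$-tours. ∎

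We now turn to lines with shortcuts. Both constructions use two injective maps $\varphi$ and $\psi$ from the stops to the nonnegative integers. The stops are ordered along the line by $\psi$, whereas the distances are $t_{i,j}=|\varphi(i)-\varphi(j)|$. There are at most $c$ requests. Each satisfies $\varphi(o_p)<\varphi(d_p)$ and has the time window $[\varphi(o_p),\varphi(d_p)]$.

*Observation 3:* A tour that visits each stop $i$ at time $\varphi(i)$ serves all requests and is feasible for every $\alpha\ge1$. Conversely, the time windows leave no slack, so every feasible tour visits its waypoints in the order of $\varphi$.

*Observation 4:* Suppose that $|\varphi(i)-\varphi(j)|$ and $|\psi(i)-\psi(j)|$ always differ by a factor of at most $\sqrt{1+\varepsilon}$. The differences of $\psi$ add up along the line, so the line distance of $i$ and $j$ is at most $\sqrt{1+\varepsilon}\,|\psi(i)-\psi(j)|\le(1+\varepsilon)t_{i,j}$. The line then has $\varepsilon$-shortcuts.

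**Theorem 8.** *For $r\le1$, we have $\rho(c,r)\ge c$. This holds even for lines with $\varepsilon$-shortcuts, for any fixed $\varepsilon>0$, $k\ge1$, and $\alpha\ge1$.*

*Proof.* Let $L$ be a large integer. For $i\in[c]$, we create a request from a stop $o_i$ to a stop $d_i$, where

$$\varphi(o_i)=c-i,\qquad\varphi(d_i)=L+i,\qquad\psi(o_i)=i,\qquad\psi(d_i)=L-i.$$

Observation 4 applies if $L$ is large enough. A tour that serves two requests $i>j$ visits $o_i,o_j,d_j,d_i$ in this order, by Observation 3. These three steps are descending, ascending, and descending, so passenger $i$ experiences at least two turns. Hence $\mathrm{OPT}_r=1$, whereas $\mathrm{OPT}_\infty=c$. ∎

Finally, we show that the exponent in Theorem 4 is optimal, in $r$ as well as in $c$.

**Theorem 9.** *For $2\le r\le c$, we have $\rho(c,r)\ge\frac13\lfloor(c/r)^{1/4}\rfloor^3$. This holds even for lines with $\varepsilon$-shortcuts, for any fixed $\varepsilon>0$, $k\ge1$, and $\alpha\ge1$.*

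*Proof.* Let $m=\lfloor(c/r)^{1/4}\rfloor$, and let $L$ be a large integer. For each $u=(u_0,\dots,u_4)\in[r]\times[m]^4$, we create a request from a stop $o_u$ to a stop $d_u$, where

$$
\begin{aligned}
\varphi(o_u)&=u_0L^4+u_1L^3+u_2L^2+u_3L+u_4, &\qquad \varphi(d_u)&=L^5+\varphi(o_u),\\
\psi(o_u)&=u_0L^4+u_1L^3+u_2L^2-u_3L-u_4, & \psi(d_u)&=L^5+u_0L^4+u_1L^3-u_2L^2+u_3L-u_4.
\end{aligned}
$$

For any two stops, the differences of $\varphi$ and of $\psi$ are polynomials in $L$ whose leading terms agree up to sign. Observation 4 thus applies for large $L$. By Observation 3, $\mathrm{OPT}_\infty=rm^4\le c$. Moreover, every feasible tour first picks up its requests in lexicographic order and then drops them off in the same order.

The *type* of a lexicographically ordered pair $u<v$ is the pair of signs of $\psi(o_v)-\psi(o_u)$ and $\psi(d_v)-\psi(d_u)$. If $u_0=v_0$, the type identifies the first coordinate in which $u$ and $v$ differ: the coordinates $1,2,3,4$ give $(+,+)$, $(+,-)$, $(-,+)$, and $(-,-)$, respectively.

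Consider an $r$-tour and list its requests in lexicographic order. The first passenger is on board during all later pick-ups, and the last one during all earlier drop-offs. The origins and the destinations therefore each change direction at most $r$ times. Consequently, the type of consecutive pairs in the list changes at most $2r$ times.

We cut the list between two consecutive requests if they differ in coordinate $0$, or if their type differs from that of the preceding pair. There are at most $(r-1)+2r$ cuts and hence at most $3r$ pieces. Within a piece, all consecutive pairs first differ in the same coordinate $i\in[4]$. This coordinate increases strictly along the piece, so the piece has at most $m$ requests. Thus $\mathrm{OPT}_r\le3rm$, and the ratio is at least $m^3/3$. ∎

Together with the trivial lower bound of $1$, this establishes all entries of Table 1.

## 7 Conclusion

We have determined, up to constant factors, how much a limit on the turns per passenger can reduce the number of served requests. For the liDARP itself, the worst-case factor is logarithmic in the capacity without shortcuts and equal to the capacity with them.

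For $r=0$, without shortcuts and service time, our bounds leave the leading constant between $1$ and $2$, and its exact value remains open. Our lower bounds also use narrow time windows and distances of very different magnitudes, whereas the experiments in [10] show no loss of requests at all. It would be interesting to bound the price of directionality for random demand, or for time windows with a guaranteed slack.

## Appendix

### Completion of Proofs for the *Upper Bounds*

**Lemma 1.** *Let $T'$ be nested in a feasible tour. Suppose that, for each request of $T'$, the stops of the waypoints of $T'$ from its pick-up to its drop-off change direction at most $r$ times. Then some $r$-tour serves all requests of $T'$.*

*Proof.* Let $T$ be the feasible tour. We discard all actions of $T'$ before its first and after its last waypoint, and then modify it in two steps.

First, consider two consecutive waypoints, at stops $i$ and $j$. We keep their times and the direction of the vehicle at both, and replace the actions between them. If $i=j$, we use one turn if the directions differ and no action otherwise. If $i\ne j$, we use a single drive from $i$ to $j$, preceded and followed by a turn where necessary. The old actions included a drive in the direction from $i$ to $j$, so they included these turns as well. By the triangle inequality, the new actions fit into the available time.

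Second, the drives divide the tour into *visits*, each at a single stop. We rearrange every visit without changing its start or end. The drop-offs take place in their old order as early as possible, and the pick-ups in their old order as late as possible. Between them, the vehicle turns once if the visit lies between two drives of opposite directions, and otherwise it does not turn. In the former case, the old visit also contained a turn, so there is enough time.

No drop-off is delayed and no pick-up is advanced. The new tour is thus nested in $T$ and respects the time windows and the service promise. Its load is largest during some drive. The passengers on board during a drive have rides that share an interval of positive length, so they are also on board together in $T$. Hence the capacity is respected.

Finally, a passenger experiences a turn only in a visit strictly between those of their pick-up and their drop-off. Each such turn corresponds to a distinct change of direction of the sequence in the statement, so there are at most $r$ of them. ∎

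**Lemma 5.** *Let $T$ be a feasible tour that serves $n$ requests on a line without shortcuts. Suppose that its waypoints are split into consecutive, possibly empty, phases such that every request crosses at least one and at most $b-1$ phase boundaries. Then $F_{2(b-1)}(T)\ge n/64$.*

*Proof.* As there are no shortcuts, we may assume that all drives are between neighboring stops.

Label each phase independently and uniformly at random as a *pick-up phase* or a *drop-off phase*. The two waypoints of a request lie in different phases, so with probability $1/4$ both match the labels of their phases. We fix a labeling for which this holds for at least $n/4$ requests, and restrict $T$ to them.

Consider a nonempty drop-off phase, from the start of its first waypoint to the end of its last one. Let $x$ be its first stop. At least half of its drop-offs lie on the same side of $x$, where $x$ belongs to both sides. By symmetry, let these be $m$ drop-offs at stops $y\ge x$. We keep the last $\lceil m/2\rceil$ of them and discard the other requests of the phase. Let $d^*$ be the rightmost stop of a kept drop-off.

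We replace the phase as follows. Without waiting, the vehicle drives from $x$ to $d^*$ and performs the kept drop-offs on the way. If $d^*>x$ and the vehicle is initially descending, it turns just before leaving $x$. It then repeats the drives and turns that the old phase made after first reaching $d^*$, and waits for the rest of the phase.

This is well defined: if $d^*>x$, the old phase first reached $d^*$ in ascending direction, and if $d^*=x$, all of its drives and turns are repeated. The new phase spends no more time on driving, turning, or service than the old one, and it ends at the same stop with the same direction.

Within the new phase, a kept drop-off at a stop $y$ is preceded by

- driving time $y-x$,
- at most $\lceil m/2\rceil-1\le\lfloor m/2\rfloor$ other drop-offs, and
- one turn if $y>x$ and the vehicle is initially descending, and no turn otherwise.

Within the old phase, it was preceded by at least as much of each. Hence no drop-off is delayed.

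We treat all drop-off phases in this way and replace the pick-ups of the discarded requests by waiting. At least $n/16$ requests remain. We then treat the pick-up phases by the same construction with time reversed. This advances no pick-up and leaves at least $n/64$ requests. Removing the drop-offs of the newly discarded requests keeps the drop-off phases monotone.

The final tour is nested in $T$, and the stops of the waypoints in each phase are monotone. The waypoints from the pick-up to the drop-off of a request belong to at most $b$ phases, so their stops change direction at most $2(b-1)$ times. The claim follows from Lemma 1. ∎
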